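# The Deterioration of Low-Rank Secant Updates in Row-Scaled and Column-Scaled Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Broyden's update is insensitive to the scaling of the equations. The weighted update with which Kim and Tewarson combine it is insensitive to the scaling of the unknowns. We determine how well any secant method can control both of the corresponding Jacobian errors on linear problems. Let the corrections have rank at most $r$ and the initial matrix have condition number $\kappa$. In the spectral norm, the best possible worst-case growth factor of the larger error is $\frac14(4\kappa)^{1/(2r)}$, up to an additive term of size at most $\frac32+\log_2 r$. The optimal factor for each individual initial matrix is found to the same accuracy. Rank of order $\log\kappa$ is necessary and sufficient for a uniformly bounded factor. When each error is compared with its own initial value, we find the exact trade-off, which does not depend on the rank. We also give a method that locally halves both the error and the residual of a nonlinear problem at every step. On ill-conditioned $4\times4$ linear examples, no deterministic rule for the convex parameter can guarantee this.

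## 1. INTRODUCTION

This paper concerns secant methods for $n$ equations in $n$ unknowns,

$$f(x)=0, \tag{1}$$

with solution $x^*$ and Jacobian $J(x)$. We write $f_k=f(x_k)$ and $e_k=x_k-x^*$. Given a nonsingular approximation $B_k$ to the Jacobian, the Quasi-Gauss-Newton method of Wang and Tewarson [1] obtains the step $s_k=x_{k+1}-x_k$ from

$$B_k^\top B_ks_k=-B_k^\top f_k. \tag{2}$$

In exact arithmetic, which we assume throughout, $s_k=-B_k^{-1}f_k$. The next matrix must satisfy

$$B_{k+1}s_k=y_k,\qquad y_k=f_{k+1}-f_k. \tag{3}$$

Kim and Tewarson [2,3] use the convex update

$$B_{k+1}=B_k+(y_k-B_ks_k)z_k^\top,\qquad z_k=(1-\mu_k)\frac{s_k}{s_k^\top s_k}+\mu_k\frac{t_k}{t_k^\top s_k}, \tag{4}$$

where $t_k=B_k^\top B_ks_k$ and $\mu_k$ is the squared cosine of the angle between $s_k$ and $t_k$. The value $\mu_k=0$ would give Broyden's update [4], and $\mu_k=1$ the weighted update.

In [3], they state bounded deterioration theorems, compare the Jacobian error of (4) favorably with Broyden's, and report gains on a test problem as its scaling worsens. We ask how much protection against bad scaling can be obtained from any choice of $\mu_k$, or from any other secant update. We do not use the theorems of [3]. (The proof of Theorem 3.4 there takes $\|I-s_kz_k^\top\|_2$ to be $1$, whereas it equals $(1+\mu_k-\mu_k^2)^{1/2}$.)

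### Two Measures of the Jacobian Error

Let $\|\cdot\|$ denote the $l_2$ vector norm and the spectral matrix norm. Let $B_0$ be nonsingular, with condition number $\kappa$. Define

$$\|E\|_L=\|B_0^{-1}E\|,\qquad \|E\|_R=\|EB_0^{-1}\|,\qquad N(E)=\max\{\|E\|_L,\|E\|_R\}. \tag{5}$$

We write $N_F$ for the same maximum formed with Frobenius norms. Scaling the equations leaves $\|\cdot\|_L$ unchanged, and scaling the unknowns leaves $\|\cdot\|_R$ unchanged.

For a linear problem with Jacobian $J$, put $E_k=B_k-J$. Then

$$e_{k+1}=B_k^{-1}E_ke_k,\qquad f_{k+1}=E_kB_k^{-1}f_k.$$

Thus, small values of $\|E_k\|_L$ make the error contract, and small values of $\|E_k\|_R$ make the residual contract.

Under (4), $E_{k+1}=E_k(I-s_kz_k^\top)$. Hence, Broyden's update never increases $\|E_k\|_L$. The weighted update, with its weight frozen at $B_0^\top B_0$, never increases $\|E_k\|_R$. An ideal combination would keep both bounds.

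A *secant method of rank $r$* is any rule that produces, from $B_0$ and the pairs $(s_0,y_0),\dots,(s_k,y_k)$, a matrix $B_{k+1}$ with

$$B_{k+1}s_k=y_k,\qquad \operatorname{rank}(B_{k+1}-B_k)\le r.$$

No continuity is required, and memory and work are not limited. Let $\Gamma_r(B_0)$ be the infimum of the numbers $C$ for which some such method guarantees

$$N(E_k)\le C\,N(E_0),\qquad k=0,1,\dots, \tag{6}$$

for every matrix $J$ and every sequence of nonzero steps $s_j$, with $y_j=Js_j$.

### Results and Earlier Work

The main result, Theorem 3.3, determines $\Gamma_r(B_0)$ from the singular values of $B_0$, within an interval of length $2+\log_2r$. In particular, for $n>r$,

$$\frac14(4\kappa)^{1/(2r)}-\frac12\ \le\ \sup_{\operatorname{cond}B_0=\kappa}\Gamma_r(B_0)\ \le\ \frac14(4\kappa)^{1/(2r)}+\frac32+\log_2r. \tag{7}$$

The lower bound already occurs at the first step, with $J$ arbitrarily close to $B_0$. Any nonzero $s$ is the first step (2) of a linear problem: take $x_0=0$ and $f(x)=Jx-B_0s$. The upper bound holds for any number of steps.

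Theorem 3.1 solves exactly the variant of (6) in which each of the two errors is compared with its own initial value. Theorem 3.5 is a local convergence theorem under a Lipschitz condition, and Theorem 3.6 gives the examples for the update (4).

Least change theory [5,6] provides bounded deterioration in one chosen inner product norm. The association of Broyden's first update with the error, and of his second with the residual, is developed in [7]. A rule for switching between these two updates is described in [8], and explicit rates for each are given in [9]. We know of no earlier lower bound that relates the rank of a correction to its behavior in both norms.

The closest result without a rank constraint belongs to interpolation theory. Ameur [10] characterizes the pairs of vectors that can be joined by an operator that is contractive in two Hilbert norms. Our weights (8) are the matrices of the quadratic $K$-functional used in that theory. Ranks proportional to $\log4\kappa$ are also familiar from Sylvester equations and Zolotarev's problem [11]. Our upper bounds borrow the projected updates of Gay and Schnabel [12] and the logarithmic bound for triangular truncation [13].

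## 2. COMBINATIONS OF WEIGHTED UPDATES

Orthogonal transformations of the equations and of the unknowns preserve (2)–(6). We may therefore assume that

$$B_0=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad 0<\sigma_1\le\dots\le\sigma_n.$$

The coordinate vectors are denoted by $u_1,\dots,u_n$. For positive shifts $\tau_1,\dots,\tau_r$, let

$$M_g=\left(I+\tau_g^2\Sigma^{-2}\right)^{-1}. \tag{8}$$

The direction of $M_gs$ tends to that of $s$ as $\tau_g\to0$, and to that of $B_0^\top B_0s$ as $\tau_g\to\infty$. These weights therefore lie between the two that are used in (4).

With the conventions $\tau_0=0$ and $\tau_{r+1}=\infty$, define

$$\theta(\tau_1,\dots,\tau_r)=\min_{0\le g\le r}\ \min_{1\le i\le n}\left(\frac{\tau_g}{\sigma_i}+\frac{\sigma_i}{\tau_{g+1}}\right),\qquad \theta_r=\sup_{\tau_1,\dots,\tau_r>0}\theta(\tau_1,\dots,\tau_r). \tag{9}$$

For example, $\theta_1=\kappa^{-1/2}$.

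LEMMA 2.1. *Let $\theta=\theta(\tau_1,\dots,\tau_r)$. There are numbers $w_{ig}\ge0$ such that, for every $i$,*

$$\sum_{g=1}^rw_{ig}=1,\qquad \sum_{g=1}^rw_{ig}\frac{\tau_g}{\sigma_i}\le1+\frac1\theta,\qquad \sum_{g=1}^rw_{ig}\frac{\sigma_i}{\tau_g}\le1+\frac1\theta.$$

PROOF. Choose $g\in\{0,\dots,r\}$ with $\tau_g\le\sigma_i<\tau_{g+1}$. Put $a=\tau_g/\sigma_i$ and $b=\sigma_i/\tau_{g+1}$, so that $a,b\le1$ and $a+b\ge\theta$. Let

$$w_{ig}=\frac a{a+b},\qquad w_{i,g+1}=\frac b{a+b},$$

and let the other weights vanish. No weight falls on the indices $0$ and $r+1$. The last two sums in the lemma are at most $(1+a^2)/(a+b)$ and $(1+b^2)/(a+b)$, respectively. Both numbers are at most $1+1/\theta$. ∎

Our first method is for linear problems. It runs $r$ projected updates [12] and forms a different convex combination of them in each row.

ALGORITHM 2.2.

$$\begin{array}{ll}
\text{Given}&\tau_1,\dots,\tau_r.\\
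\text{Get}&W_g=\operatorname{diag}(w_{1g},\dots,w_{ng})\text{ from Lemma 2.1.}\\
\text{Do for}&k=1,2,\dots:\\
&V_k:=\operatorname{span}\{s_0,\dots,s_{k-1}\},\\
&\Pi_{gk}:=\text{the }M_g\text{-orthogonal projector onto }V_k,\\
&B_k:=B_0+\sum_{g=1}^rW_g(J-B_0)\Pi_{gk}.
\end{array}$$

The pairs $(s_j,y_j)$ determine $J$ on $V_k$, so $B_k$ is computable from them. Since $\sum_gW_g=I$, the secant equation holds. Each difference $\Pi_{g,k+1}-\Pi_{gk}$ has rank at most one. Hence, Algorithm 2.2 is a secant method of rank $r$.

The second method uses only the latest pair and applies to nonlinear problems. It also has rank $r$.

ALGORITHM 2.3.

$$\begin{array}{ll}
\text{Given}&f,\ x_0,\ r.\\
\text{Get}&q=\kappa^{1/(2r)}\text{ and }\tau_g=\sigma_1q^{2g-1},\ g=1,\dots,r,\\
&g(i)=\text{the least }g\text{ with }\tau_g/q\le\sigma_i\le\tau_gq,\\
&P_g=\text{the coordinate projector onto }\{i:g(i)=g\}.\\
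\text{Do for}&k=0,1,\dots,\text{ while }f_k\ne0:\\
&\text{solve (2) for }s_k,\text{ and put }x_{k+1}:=x_k+s_k,\\
&B_{k+1}:=B_k+\displaystyle\sum_{g=1}^rP_g(y_k-B_ks_k)\frac{(M_gs_k)^\top}{s_k^\top M_gs_k}.
\end{array}$$

After one singular value decomposition of $B_0$, an iteration takes $O(rn^2)$ operations if $B_k^{-1}$ is updated by the Woodbury formula.

## 3. DETERIORATION AND CONVERGENCE ANALYSIS

We first treat the two norms separately, and then their maximum. After that, we turn to the iterates.

### Separate Bounds in the Two Norms

THEOREM 3.1. (THE EXACT TRADE-OFF). *Let $a,b\ge0$, and consider, for linear problems, the bounds*

$$\|E_k\|_L\le\cosh a\,\|E_0\|_L,\qquad \|E_k\|_R\le\cosh b\,\|E_0\|_R. \tag{10}$$

*If $a+b\ge\ln\kappa$, a secant method of rank one satisfies (10) for all $J$, all steps and all $k$. If $a+b<\ln\kappa$, no secant method of any rank does so, even if (10) is required only for $k=1$ and for $J$ in a neighborhood of $B_0$. Both statements also hold with Frobenius norms in (5).*

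PROOF. Suppose first that $a+b\ge\ln\kappa$. By decreasing $a$ and $b$, we may assume equality. Put $M=\Sigma^{2a/\ln\kappa}$, or $M=I$ if $\kappa=1$. Let $\Pi_k$ be the $M$-orthogonal projector onto $V_k$, and set $B_k=B_0+(J-B_0)\Pi_k$. This is a secant method of rank one, and $E_k=E_0Q$ with $Q=I-\Pi_k$.

The matrix $M$ has condition number $e^{2a}$. For $w=Qv$, the Kantorovich inequality gives

$$\frac{\|w\|\,\|Mw\|}{\cosh a}\le w^\top Mw=w^\top Mv\le\|Mw\|\,\|v\|.$$

Thus, $\|Q\|\le\cosh a$. The projector $\Sigma Q\Sigma^{-1}$ is orthogonal with respect to $M\Sigma^{-2}$, whose condition number is $e^{2b}$. Hence, $\|\Sigma Q\Sigma^{-1}\|\le\cosh b$, and (10) follows.

Now let $a+b<\ln\kappa$, and suppose that a method satisfies (10) for $k=1$ near $B_0$. Choose $a'>a$ and $b'>b$ with $a'+b'=\ln\kappa$. Take the step $s=u_1+e^{-a'}u_n$, and consider

$$J=B_0+\varepsilon u_1v^\top,\qquad v^\top s=1.$$

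The vector $Js$ does not depend on $v$, so neither does $B_1$. Write the first row of $B_1-B_0$ as $\varepsilon z^\top$. Then $z^\top s=1$, and the first row of $E_1$ is $\varepsilon(z-v)^\top$. For each fixed $v$ and all small $\varepsilon>0$, (10) implies

$$\|z-v\|\le\cosh a\,\|v\|,\qquad \|\Sigma^{-1}(z-v)\|\le\cosh b\,\|\Sigma^{-1}v\|.$$

In particular, $z$ stays bounded as $\varepsilon\to0$. A limit point, again called $z$, satisfies both inequalities for every $v$ with $v^\top s=1$.

We have $v-z=(I-zs^\top)v$, and the projector $I-zs^\top$ has norm $\|z\|\,\|s\|$. By homogeneity and continuity in $v$,

$$\|z\|\,\|s\|\le\cosh a,\qquad \|\Sigma^{-1}z\|\,\|\Sigma s\|\le\cosh b. \tag{11}$$

Let $\alpha$ be the first component of $z$. Its last component is then $(1-\alpha)e^{a'}$. Apply the Cauchy-Schwarz inequality, pairing the first component of each vector with the last component of the other. This gives

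$$\|z\|\,\|s\|\ge\alpha e^{-a'}+(1-\alpha)e^{a'},\qquad \|\Sigma^{-1}z\|\,\|\Sigma s\|\ge\alpha e^{b'}+(1-\alpha)e^{-b'}.$$

If $\alpha\le1/2$, the first right-hand side is at least $\cosh a'$. If $\alpha\ge1/2$, the second is at least $\cosh b'$. Either case contradicts (11). ∎

For example, a method that keeps Broyden's bound ($a=0$) must allow the factor $(\kappa+\kappa^{-1})/2$ in the other norm. The best common factor is $(\kappa^{1/2}+\kappa^{-1/2})/2$.

### The Joint Bound

For the weaker requirement (6), the rank does matter. We need a lemma on the entrywise product $A\circ F$.

LEMMA 3.2. *Let $\tau_1,\dots,\tau_r$ and the numbers $\lambda_j$ be positive, and let $F$ be any matrix of the appropriate size.*

*(a) If $c_{ig}\ge0$, $\sum_gc_{ig}\le c$ and $A_{ij}=\sum_gc_{ig}\dfrac{\tau_g\lambda_j}{\tau_g^2+\lambda_j^2}$, then $\|A\circ F\|\le\dfrac c2\|F\|$.*

*(b) If $w_{ig}\ge0$, $\sum_gw_{ig}=1$ and $\phi_{ij}=\sum_gw_{ig}\dfrac{\lambda_j^2}{\tau_g^2+\lambda_j^2}$, then $\|A\circ F\|\le(1+\log_2r)\|F\|$ both for $A=(\phi_{ij})$ and for $A=(1-\phi_{ij})$.*

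PROOF. (a) We have $A_{ij}=\int_0^\infty p_i(u)q_j(u)\,du$, where

$$p_i(u)=\sum_gc_{ig}\tau_ge^{-\tau_g^2u},\qquad q_j(u)=\lambda_je^{-\lambda_j^2u}.$$

The $L^2$ norms of $p_i$ and $q_j$ are at most $c/\sqrt2$ and $1/\sqrt2$. For unit vectors $x$ and $y$,

$$|x^\top(A\circ F)y|\le\|F\|\int_0^\infty\Big(\sum_ix_i^2p_i^2\Big)^{1/2}\Big(\sum_jy_j^2q_j^2\Big)^{1/2}du\le\frac c2\|F\|.$$

(b) The matrix $(w_{ig})$ is a convex combination of matrices with a single nonzero entry, equal to one, in each row. We may therefore assume that row $i$ puts all its weight on one index $g(i)$.

Number the shifts in increasing order when $A=(\phi_{ij})$, and in decreasing order otherwise. For each $j$, the entry $A_{ij}\in[0,1]$ is then a nonincreasing function of $g(i)$. Since $A_{ij}=\int_0^1\mathbf 1[A_{ij}>u]\,du$, it suffices to treat

$$A_{ij}=\mathbf 1[g(i)\le m_j],\qquad m_j\in\{0,\dots,r\}.$$

The binary expansion of $m_j$ splits $(0,m_j]$ into intervals $(p2^l,(p+1)2^l]$, with at most one interval for each $l=0,\dots,\lfloor\log_2r\rfloor$. Split $A\circ F$ accordingly into one matrix for each $l$. Distinct intervals with the same $l$ are disjoint, and each column uses at most one of them. Each of these matrices therefore consists of submatrices of $F$ lying in disjoint sets of rows and of columns, and has norm at most $\|F\|$. ∎

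THEOREM 3.3. (THE OPTIMAL DETERIORATION FACTOR). *For every nonsingular $B_0$ and every $r\ge1$,*

$$\frac1{2\theta_r}-\frac12\ \le\ \Gamma_r(B_0)\ \le\ \frac1{2\theta_r}+\frac32+\log_2r. \tag{12}$$

*The lower bound holds even if (6) is required only for $k=1$ and for the single matrix $J=(1+\delta)B_0$, where $\delta>0$ is arbitrary.*

PROOF. *The upper bound.* Apply Algorithm 2.2 with any shifts, and put $\theta=\theta(\tau_1,\dots,\tau_r)$. Fix $k$, and let $Q_g=I-\Pi_{gk}$. Then

$$E_k=\sum_gW_gE_0Q_g.$$

If $V_k=R^n$, then $E_k=0$. Otherwise, let the columns of $Z$ be an orthonormal basis of $V_k^\perp$, chosen so that

$$Z^\top\Sigma^{-2}Z=\Lambda^{-2},\qquad\Lambda=\operatorname{diag}(\lambda_j),\quad\lambda_j>0.$$

The matrix $Y=\Sigma^{-1}Z\Lambda$ also has orthonormal columns. By (8),

$$Q_g=M_g^{-1}Z\left(Z^\top M_g^{-1}Z\right)^{-1}Z^\top=\left(Z+\tau_g^2\Sigma^{-1}Y\Lambda^{-1}\right)\left(I+\tau_g^2\Lambda^{-2}\right)^{-1}Z^\top.$$

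Put $F=\Sigma^{-1}E_0Z$ and $G=E_0\Sigma^{-1}Y$, so that $\|F\|\le\|E_0\|_L$ and $\|G\|\le\|E_0\|_R$. We obtain $E_k=DZ^\top$, where

$$D_{ij}=\sum_gw_{ig}\frac{\sigma_i\lambda_j^2F_{ij}+\tau_g^2\lambda_jG_{ij}}{\tau_g^2+\lambda_j^2}.$$

Since $Z^\top\Sigma^{-1}=\Lambda^{-1}Y^\top$, we have $\|E_k\|_L=\|\Sigma^{-1}D\|$ and $\|E_k\|_R=\|D\Lambda^{-1}\|$. With $\phi_{ij}$ as in Lemma 3.2,

$$\begin{aligned}
(\Sigma^{-1}D)_{ij}&=\phi_{ij}F_{ij}+\Big(\sum_gw_{ig}\frac{\tau_g}{\sigma_i}\,\frac{\tau_g\lambda_j}{\tau_g^2+\lambda_j^2}\Big)G_{ij},\\
(D\Lambda^{-1})_{ij}&=(1-\phi_{ij})G_{ij}+\Big(\sum_gw_{ig}\frac{\sigma_i}{\tau_g}\,\frac{\tau_g\lambda_j}{\tau_g^2+\lambda_j^2}\Big)F_{ij}.
\end{aligned} \tag{13}$$

Lemmas 2.1 and 3.2 now give

$$N(E_k)\le\left[1+\log_2r+\frac12\left(1+\frac1\theta\right)\right]N(E_0).$$

Letting $\theta$ tend to $\theta_r$ proves the upper bound.

*The lower bound.* We may assume that $\theta_r<1$. Fix $\theta$ with $\theta_r<\theta<1$. Starting from $\tau_0=0$, define

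$$m_g=\max_i\frac1{\sigma_i}\left(\theta-\frac{\tau_g}{\sigma_i}\right),\qquad\tau_{g+1}=\frac1{m_g}, \tag{14}$$

for as long as $m_g>0$. At each such stage, $\tau_g/\sigma_i+\sigma_i/\tau_{g+1}\ge\theta$ for all $i$.

We claim that $m_0,\dots,m_r$ are all positive. Clearly, $m_0>0$. Suppose that the first nonpositive value is $m_g$, with $g\le r$. Then $\tau_g/\sigma_i\ge\theta$ for all $i$. The $r$ shifts $\tau_1,\dots,\tau_g,\tau_g,\dots,\tau_g$ give a value of at least $\theta$ in (9), which contradicts $\theta>\theta_r$.

For $g=0,\dots,r$, let $\hat\sigma_g$ be a singular value that attains the maximum in (14). Put $a_g=\tau_g/\hat\sigma_g$ and $b_g=\hat\sigma_gm_g$. Then

$$a_g\ge0,\quad b_g>0,\quad a_g+b_g=\theta,\qquad\text{and}\qquad\frac{\hat\sigma_g}{\hat\sigma_{g+1}}=b_ga_{g+1}<1\quad(g<r).$$

The $\hat\sigma_g$ therefore belong to $r+1$ different coordinates, which we relabel $0,\dots,r$. Let the step $s$ vanish in the other coordinates, and give it the components $\xi_0=1$ and $\xi_{g+1}=b_g\xi_g$ in these. Then

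$$\frac{\xi_{g+1}}{\xi_g}=b_g,\qquad\frac{\hat\sigma_g\xi_g}{\hat\sigma_{g+1}\xi_{g+1}}=a_{g+1}. \tag{15}$$

Take $J=(1+\delta)\Sigma$, so that $N(E_0)=\delta$. Let $B_1$ satisfy $B_1s=Js$ and $\operatorname{rank}(B_1-B_0)\le r$, and write $N(E_1)=C\delta$. Define

$$K_{ij}=\frac{(E_1)_{ij}\,\xi_j}{\delta\,\hat\sigma_i\xi_i},\qquad0\le i,j\le r.$$

Because $E_1s=0$, every row of $K$ sums to zero. Because $E_1+\delta\Sigma=B_1-B_0$, the matrix $K+I$ is a diagonally scaled submatrix of $B_1-B_0$, and so it is singular. Thus, $-1$ is an eigenvalue of $K$, and

$$1\le\|K\|_\infty\le2\max_i\sum_{j\ne i}|K_{ij}|. \tag{16}$$

On the other hand, (5) gives $|(E_1)_{ij}|\le C\delta\min\{\hat\sigma_i,\hat\sigma_j\}$. By (15),

$$\begin{aligned}
|K_{ij}|&\le C\,b_i\cdots b_{j-1}\le C\,b_i\theta^{\,j-i-1},&&j>i,\\
|K_{ij}|&\le C\,a_{j+1}\cdots a_i\le C\,a_i\theta^{\,i-j-1},&&j<i.
\end{aligned}$$

Each sum in (16) is therefore at most $C(a_i+b_i)/(1-\theta)=C\theta/(1-\theta)$. It follows that $C\ge1/(2\theta)-1/2$. Letting $\theta$ decrease to $\theta_r$ completes the proof. ∎

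The proof also applies to $N_F$. Estimating (13) entry by entry gives the upper bound without the term $\log_2r$. The lower bound holds after division by $\sqrt{r+1}$: form $J$ by multiplying only the $r+1$ selected diagonal entries of $B_0$ by $1+\delta$. We do not know whether the term $\log_2r$ is needed for the spectral norm.

COROLLARY 3.4. *Let $\kappa>1$.*

*(a) The bounds (7) hold whenever $n>r$, and the upper bound holds for every $n$.*

*(b) If $\Gamma_r(B_0)\le C$ for all matrices $B_0$, of all orders, with condition number $\kappa$, then*

$$r\ge\frac{\ln4\kappa}{2\ln(4C+2)}.$$

*(c) If $r\ge2\lceil\log_2\kappa\rceil$, then $\Gamma_r(B_0)\le3$ for all such $B_0$.*

PROOF. (a) Let $\rho=(4\kappa)^{1/(2r)}$, normalize $\sigma_1=1$, and take $\tau_g=\rho^{2g-1}/2$. Then $1/\tau_1=\tau_r/\kappa=2/\rho$. For $0<g<r$,

$$\frac{\tau_g}{\sigma_i}+\frac{\sigma_i}{\tau_{g+1}}\ge2\sqrt{\frac{\tau_g}{\tau_{g+1}}}=\frac2\rho.$$

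Hence, $\theta_r\ge2/\rho$, which gives the upper bound.

The lower bound is trivial if $\rho\le6$, since $\Gamma_r\ge1$. Otherwise, let the distinct singular values of $B_0$ be

$$\hat\sigma_0=1,\qquad\hat\sigma_g=\rho^{2g}/2\quad(0<g<r),\qquad\hat\sigma_r=\kappa. \tag{17}$$

For every $g=0,\dots,r$, we have $\tau_g/\hat\sigma_g+\hat\sigma_g/\tau_{g+1}=2/\rho$. Suppose that other shifts $\tau_g'$ gave a value greater than $2/\rho$ in (9). Taking $g=0,\dots,r-1$ in turn would give $\tau_1'<\tau_1,\dots,\tau_r'<\tau_r$. But then $\tau_r'/\kappa<2/\rho$, a contradiction. Thus, $\theta_r=2/\rho$, and (12) applies.

(b) This is a rearrangement of the lower bound in (7).

(c) Divide the coordinates into at most $m=\lceil\log_2\kappa\rceil$ groups, within each of which the singular values differ by a factor of at most $2$. Let $S_k$ be the orthogonal projector onto the span of the restrictions of $s_k$ to these groups. It is block diagonal, and

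$$\operatorname{rank}S_k\le m,\qquad S_ks_k=s_k,\qquad\|\Sigma S_k\Sigma^{-1}\|\le2.$$

Let $A_k$ minimize $N(A)$ subject to $As_k=y_k-B_0s_k$. Since $J-B_0$ is feasible, $N(A_k)\le N(E_0)$. The rule $B_{k+1}=B_0+A_kS_k$ is a secant method of rank $2m$, and $N(E_{k+1})\le N(E_0)+2N(A_k)\le3N(E_0)$. ∎

The special spectrum (17) is not essential. For $B_0=\operatorname{tridiag}(-1,2,-1)$, consecutive singular values differ by a factor of at most $4$. After normalization, each number in (17) is therefore within a factor of $2$ of a singular value. For $\rho>6$, this gives $\theta_r\le4/\rho$ and $\Gamma_r(B_0)\ge\rho/8-1/2$. Since $\kappa$ is of order $n^2$, the deterioration factor of any method of fixed rank $r$ grows at least like $n^{1/r}$.

### Convergence for Nonlinear Problems

The next theorem follows from the usual least change argument [6], once a suitable norm has been found. Rates of the same form for Broyden's two methods, taken separately, appear in [9].

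THEOREM 3.5. *Let $f(x^*)=0$, and let $f$ be continuously differentiable on the ball $\|x-x^*\|\le\|e_0\|$. Put $J_*=J(x^*)$ and $q=\kappa^{1/(2r)}$. Suppose that $N_F(J(x)-J_*)\le\gamma\|x-x^*\|$ on this ball, and that*

$$\delta:=N_F(B_0-J_*)+2\gamma\|e_0\|\le\frac1{10q}.$$

*Then Algorithm 2.3 is well defined, and every step reduces both $\|e_k\|$ and $\|f_k\|$ by a factor of at least $2$. Unless the iteration stops at $x^*$, both sequences converge to zero Q-superlinearly. For $k\ge1$,*

$$\|e_k\|\le\left(\frac{5q\delta}{\sqrt k}\right)^k\|e_0\|,\qquad\|f_k\|\le\left(\frac{5q\delta}{\sqrt k}\right)^k\|f_0\|. \tag{18}$$

*In particular, if $r\ge\frac12\log_2\kappa$, then $q\le2$, and the constants depend on neither $\kappa$ nor $n$.*

PROOF. Define an inner product norm by

$$\|E\|_*^2=\sum_{i,j}\max\left\{\sigma_i^{-2},\tau_{g(i)}^{-2}\right\}\left(1+\frac{\tau_{g(i)}^2}{\sigma_j^2}\right)E_{ij}^2.$$

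The coefficient of $E_{ij}^2$ lies between $\sigma_i^{-2}+\sigma_j^{-2}$ and $q^2(\sigma_i^{-2}+\sigma_j^{-2})$. Hence,

$$N(E)\le\|E\|_*\le\sqrt2\,q\,N_F(E).$$

On row $i$, the quadratic form is a multiple of that of $M_{g(i)}^{-1}$. Therefore, $B_{k+1}$ is the matrix nearest to $B_k$ in this norm that satisfies (3).

Put $E_k=B_k-J_*$ and $\eta=\sqrt2\,q\delta<0.142$. Let $\bar J_k$ be the mean Jacobian on $[x_k,x_{k+1}]$. Let $\mathcal P_k$ be the orthogonal projector, for this inner product, with kernel $\{E:Es_k=0\}$. Since $y_k=\bar J_ks_k$,

$$E_{k+1}=(I-\mathcal P_k)E_k+\mathcal P_k(\bar J_k-J_*).$$

With $p_k=\|\mathcal P_kE_k\|_*$, $\varepsilon_k=\|\bar J_k-J_*\|_*$ and $d_k=\|B_{k+1}-B_k\|_*$, we get

$$\|E_{k+1}\|_*^2\le\|E_k\|_*^2-p_k^2+\varepsilon_k^2,\qquad d_k\le p_k+\varepsilon_k. \tag{19}$$

Suppose that the first $k$ steps are defined and that each has at least halved the error. Then $\varepsilon_j\le\sqrt2\,q\gamma2^{-j}\|e_0\|$ for $j<k$, and (19) gives

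$$\|E_k\|_*^2+\sum_{j<k}p_j^2\le\|E_0\|_*^2+\sum_{j<k}\varepsilon_j^2\le\eta^2. \tag{20}$$

Thus, $N(B_k-B_0)\le2\eta$. It follows that $B_k$ is nonsingular and

$$\|B_k^{-1}B_0\|,\ \|B_0B_k^{-1}\|\le(1-2\eta)^{-1}<1.4.$$

Write $f_k=\tilde J_ke_k$, where $\tilde J_k$ is the mean Jacobian on $[x^*,x_k]$. Both $N(\tilde J_k-J_*)$ and $N(\tilde J_k-B_0)$ are at most $\delta$. Hence,

$$\|e_{k+1}\|=\|B_k^{-1}(B_k-\tilde J_k)e_k\|\le1.4(\eta+\delta)\|e_k\|\le\tfrac12\|e_k\|,$$

which completes the induction.

By (19) and (20), $\sum_kd_k^2\le4\eta^2$. From $f_{k+1}=-(B_{k+1}-B_k)B_k^{-1}f_k$, we obtain

$$\|f_{k+1}\|\le1.4\,d_k\|f_k\|,\qquad\|B_0^{-1}f_{k+1}\|\le1.4\,d_k\|B_0^{-1}f_k\|.$$

Here $1.4\,d_k\le2.8\,\eta<1/2$. Since $(1-\delta)\|e_k\|\le\|B_0^{-1}f_k\|\le(1+\delta)\|e_k\|$, we also have $\|e_{k+1}\|\le1.72\,d_k\|e_k\|$.

Superlinear convergence follows from $d_k\to0$. The inequality of the arithmetic and geometric means gives $d_0\cdots d_{k-1}\le(2\eta/\sqrt k)^k$. Because $1.72\cdot2\sqrt2<5$, this proves (18). ∎

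### Comparison with the Convex Update

The lower bounds above concern the matrices $B_k$. For the update (4), the loss also shows in the iterates, however the parameter is chosen.

THEOREM 3.6. *Let $0<\delta\le1/2$, $\kappa\ge2$ and $B_0=\operatorname{diag}(1,1,\kappa,\kappa)$. Let $\mu_k\in[0,1]$ in (4) be chosen by any deterministic rule from $B_0$, the iterates and the function values computed so far. There is a nonsingular linear problem with $N(B_0-J)=\delta$ on which the iteration (2), (4) gives*

$$\max\left\{\frac{\|e_3\|}{\|e_2\|},\frac{\|f_3\|}{\|f_2\|}\right\}\ge\frac{\delta\sqrt\kappa}3.$$

*For the choice of $\mu_k$ in [3], there is such a problem with $\|f_3\|/\|f_2\|\ge\delta\kappa/8$.*

PROOF. For $\varepsilon>0$, take $x_0=0$ and

$$f(x)=Jx-B_0(u_1+\varepsilon u_3),\qquad J=B_0(I+X),$$

where $Xu_1=\delta u_2$ and $Xu_3=\delta u_4$. We complete $X$ in two ways:

$$\text{(I)}\quad Xu_2=\delta u_1,\ Xu_4=0;\qquad\qquad\text{(II)}\quad Xu_2=0,\ Xu_4=\delta u_3.$$

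In both cases, $X$ commutes with $B_0$, so $N(B_0-J)=\|X\|=\delta$.

Put $h_k=B_0^{-1}f_k$. Both problems give $s_0=u_1+\varepsilon u_3$ and $h_1=\delta(u_2+\varepsilon u_4)$. The rule therefore chooses the same $\mu_0$ for both, and

$$z_0=\alpha u_1+\frac{1-\alpha}\varepsilon u_3,\qquad\alpha=\frac{1-\mu_0}{1+\varepsilon^2}+\frac{\mu_0}{1+\kappa^2\varepsilon^2}\in(0,1).$$

Since $B_1=B_0(I+h_1z_0^\top)$ and $z_0^\top h_1=0$, we get $s_1=-h_1$ and $h_2=-Xh_1$. With $c=-z_0^\top h_2$, this reads

$$\text{(I)}\quad h_2=-\delta^2u_1,\ c=\alpha\delta^2;\qquad\qquad\text{(II)}\quad h_2=-\delta^2\varepsilon u_3,\ c=(1-\alpha)\delta^2.$$

Let $v=B_1^{-1}f_2=h_2+ch_1$. Then $s_1^\top v=-c\,s_1^\top s_1$ and $t_1^\top v=-f_1^\top f_2=0$. From $B_2=B_1(I+vz_1^\top)$, we find

$$s_2=-\omega(h_2+ch_1),\qquad\omega=\frac1{1-(1-\mu_1)c}\ge1.$$

In problem (I), $\|f_2\|=\delta^2$, and the fourth component of $f_3$ is $-\kappa\omega c\delta\varepsilon$. Hence,

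$$\|f_3\|/\|f_2\|\ge\alpha\delta\kappa\varepsilon. \tag{21}$$

In problem (II), $e_2=(I+X)^{-1}h_2$ lies in the span of $u_3$ and $u_4$, and $\|e_2\|\le2\delta^2\varepsilon$. The second component of $e_3=e_2+s_2$ is $-\omega c\delta$. Hence,

$$\|e_3\|/\|e_2\|\ge(1-\alpha)\delta/(2\varepsilon). \tag{22}$$

For the first assertion, take $\varepsilon=\kappa^{-1/2}$, and use (21) if $\alpha\ge1/3$ and (22) otherwise.

For the second, take $\varepsilon=1$. The rule of [3] gives $\mu_0=(1+\kappa^2)^2/(2+2\kappa^4)\le25/34$. Thus, $\alpha\ge9/68>1/8$, and (21) applies. ∎

In these examples, $N_F(B_0-J)=\sqrt3\,\delta$. If $\delta\le1/35$ and $r\ge\frac12\log_2\kappa$, Theorem 3.5 shows that Algorithm 2.3 at least halves both the error and the residual at every step, however large $\kappa$ is. Its corrections have rank at most two here, because $B_0$ has only two distinct singular values.

### Numerical Values of the Bounds

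Table 1 lists the two sides of (7), rounded outward. Every update of the form (4) is subject to the lower bounds in the first row, whatever the rule for $\mu_k$. For $\kappa=10^8$, passing from rank one to rank two reduces the best possible factor from about $5000$ to less than $38$.

Table 1. Bounds on the best worst-case deterioration factor, for $n>r$.

| Rank $r$ | Lower, $\kappa=10^8$ | Upper, $\kappa=10^8$ | Lower, $\kappa=10^{12}$ | Upper, $\kappa=10^{12}$ |
|---|---|---|---|---|
| 1 | 4999.5 | 5001.5 | 499999.5 | 500001.5 |
| 2 | 34.8 | 37.9 | 353.0 | 356.1 |
| 3 | 6.2 | 9.9 | 30.9 | 34.6 |
| 4 | 2.4 | 6.5 | 8.9 | 13.0 |
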